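\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}\newcommand{\FF}{\mathbb F}
\newcommand{\sP}{\mathsf P}\newcommand{\sQ}{\mathsf Q}
\newcommand{\sB}{\mathsf B}\newcommand{\sM}{\mathsf M}
\newcommand{\ab}{\mathbf a}\newcommand{\bb}{\mathbf b}
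\newcommand{\one}{\mathbf 1}\newcommand{\NN}{\mathrm{NN}}
\newcommand{\RM}{\mathrm{RM}}
\DeclareMathOperator{\Lip}{Lip}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ReLU}{ReLU}\DeclareMathOperator{\rej}{rej}
\DeclareMathOperator{\wt}{wt}\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator*{\argmin}{argmin}\DeclareMathOperator*{\argmax}{argmax}

\title{\bf Deep Nonparametric Estimation of Lipschitz Operators\\
under an Arbitrary Unknown Input Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp guarantees for learning Lipschitz operators between Hilbert spaces are available for special input measures, such as known Gaussian or product measures. This paper treats an input measure that is arbitrary and unknown. We construct an encoder--decoder ReLU network, trained on $n$ samples by two convex programs, whose estimation error bound does not grow with either encoding dimension. For every input measure, its generalization error is within a factor $O(\log n)$ of the minimax risk of estimators that know the measure. A power of $\log n$ is unavoidable: every estimator that does not know the measure loses a factor of order at least $\sqrt{\log n/\log\log n}$ on some measure, even with polynomially many noiseless samples. On unknown manifolds and regular fractals there is no loss, and the same network is asymptotically minimax with the exact constant. As a special case, we remove the output dimension, the logarithmic factors and the dimension-dependent constant from the bound of Liu, Yang, Chen, Zhao and Liao.
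\end{abstract}

\section{Introduction}

Many computational tasks take a function as input and return another function. Examples are the map from the coefficient of a partial differential equation to its solution, and the map from a degraded image to its restoration. A common way to learn such an operator $\Psi:\cX\to\cY$ is to encode inputs and outputs as vectors of dimensions $d_\cX$ and $d_\cY$, and to fit a neural network between the codes \cite{BHKS}.

Liu, Yang, Chen, Zhao and Liao \cite{LYCZL} analyzed this approach for a Lipschitz operator, bounded noise, and an unknown compactly supported input measure $\gamma$. Their main theorems bound the mean squared error of a least squares ReLU network by
\begin{equation}\label{eq.old}
C(d_\cX)\,d_\cY^{\frac{4+d_\cX}{2+d_\cX}}\,n^{-\frac{2}{2+d_\cX}}\operatorname{polylog}(n)+\text{projection errors}.
\end{equation}
The first term grows when either encoder is refined. It also does not reflect the difficulty of the particular measure $\gamma$.

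Later work has sharpened this picture in special settings. Logarithmic factors were removed for scalar regression in a fixed dimension \cite{LBS,OB}. For operators, lower bounds show that algebraic rates are impossible in general \cite{KLM,AGM}. Adcock, Maier and Parhi \cite{AMP} bounded the minimax risk when $\gamma$ has independent principal components. Y.~Liu \cite{Liu} found the sharp rate for known Gaussian or uniform product measures with algebraically decaying variances. For functional data with scalar responses, Meister \cite{Meister} obtained rates that are optimal in the worst case over a class of input measures.

We ask how close a single estimator can come to the minimax risk of \emph{each} measure $\gamma$ without being told $\gamma$. In classification over abstract hypothesis classes, knowledge of the input measure is known to help \cite{DKRZ,DP}. We know of no earlier answer for Lipschitz operators on a Hilbert space. Our contributions are the following.
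\begin{enumerate}
\item We bound the generalization error of a ReLU network under assumptions weaker than those of \cite{LYCZL} (Theorem \ref{thm.general}). In their setting, the first term of \eqref{eq.old} becomes $Cn^{-2/(2+d_\cX)}$, with $C$ independent of $d_\cX$ and $d_\cY$ (Corollary \ref{cor.rate}).
\item For every Borel probability measure $\gamma$, the error of this network is at most $O(\log n)$ times the minimax risk with $\gamma$ known. The constant does not depend on $\gamma$ (Theorem \ref{thm.every}).
\item No estimator can reduce this factor below order $\sqrt{\log n/\log\log n}$ (Theorem \ref{thm.price}). The cost of not knowing the input measure is therefore $(\log n)^{\Theta(1)}$.
\item If $\gamma$ is regular of some finite dimension, the factor is $1+o(1)$. The network uses no information about the support, the density or the dimension (Theorem \ref{thm.lowD}).
\end{enumerate}
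Our estimator differs from that of \cite{LYCZL}, which minimizes over all network weights. We write the hidden layers down from the inputs and fit the last layer to smoothed labels. This requires bounds on the Lipschitz constant, the size of $\Psi$ and the noise level.

Several ingredients come from earlier work. Choosing a linear smoother against a least favorable Gaussian prior is Pinsker's idea \cite{Pinsker}, whose semidefinite form is due to Juditsky and Nemirovski \cite{JN}. Regression by Lipschitz extension appears in \cite{GKK}. For scalar responses, Wang \cite{Wang} projects averaged labels onto a Lipschitz constraint, and Hong, Ghoukasian and Kratsios \cite{HGK} realize an averaging and extension procedure by an explicit ReLU network. Our hard measures use the link between Reed--Muller testing and graph spectra found by Barak et al.\ \cite{short}. Further sources are named where they are used.

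Section \ref{sec.framework} describes the estimator, and Section \ref{sec.main} states the main results. Section \ref{sec.lowD} treats low-dimensional measures. The theorems are proved in Section \ref{sec.proof}, and Section \ref{sec.conclusion} concludes. The lemmas are proved in the appendix.

\section{A general framework}\label{sec.framework}

\subsection{Preliminaries}

All Hilbert spaces of inputs and outputs are real and separable. Fix $L,R,\sigma>0$. Let $\Lip(\cH,\cH')$ be the set of $L$-Lipschitz maps $F:\cH\to\cH'$ with $\sup\|F\|\le R$.

Kirszbraun's theorem \cite{Kirszbraun} states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant. Composing with the projection onto a ball also preserves a bound on the norm. All extensions below are of this kind.

Our hidden layers compute a partition of unity (see Appendix \ref{app.net} for the proof).

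\begin{lemma}\label{lem.net}
Let $\ab_1,\dots,\ab_n\in\cH$ and $\eta>0$. There is a ReLU network with $\lceil\log_2n\rceil+1$ hidden layers of width at most $3n$, taking $(\langle\ab,\ab_i\rangle)_{i\le n}$ as input, whose outputs $\omega_1(\ab),\dots,\omega_n(\ab)$ are nonnegative, sum to one, and satisfy
\[
\omega_i(\ab)>0\ \Longrightarrow\ \|\ab-\ab_i\|\le\min_j\|\ab-\ab_j\|+\eta .
\]
\end{lemma}

\paragraph{Notations:} We write $[m]=\{1,\dots,m\}$. The norm of $L^2(\nu)$, for scalar or Hilbert-valued maps, is $\|\cdot\|_\nu$. The empirical measure of $n$ independent draws from $\nu$ is $\nu_n$, and $F_\#\nu$ is the pushforward of $\nu$. Throughout,
\[
t=\frac{\sigma^2}{n},\qquad \tau=\frac{\sigma^2+R^2}{n},\qquad \varrho(u,u')=\min\{L\|u-u'\|,2R\}.
\]

\subsection{Problem setup and the estimator}

\begin{setting}\label{setting}
Let $\gamma$ be a Borel probability measure on $\cX$. We observe $(u_i,v_i)_{i=1}^n$ with $v_i=\Psi(u_i)+\epsilon_i$. The $u_i$ are i.i.d.\ with law $\gamma$. The $\epsilon_i$ are i.i.d.\ with a law $\mu$ on $\cY$, and are independent of the inputs.
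\end{setting}

The generalization error of an estimator $\widehat\Psi$ is
$\cR(\widehat\Psi)=\EE\|\widehat\Psi-\Psi\|_\gamma^2$.

We are given encoders $E_\cX:\cX\to\RR^{d_\cX}$ and $E_\cY:\cY\to\RR^{d_\cY}$, and decoders $D_\cX,D_\cY$ in the opposite directions. Identity maps are also allowed as encoders and decoders. If the encoders are fitted on an independent sample, as in \cite{LYCZL}, our bounds hold conditionally on that sample. Put $\ab_i=E_\cX(u_i)$ and $\bb_i=E_\cY(v_i)$, and let $\kappa_\cX\ge1$ bound the Lipschitz constant of $D_\cX$. Training has two stages.

\begin{description}
\item[Stage 1:] Let $\cK$ be the set of positive semidefinite $n\times n$ matrices $K$ with
\[
K_{ii}\le R^2,\qquad K_{ii}+K_{jj}-2K_{ij}\le\kappa_\cX^2L^2\|\ab_i-\ab_j\|^2\qquad(i,j\in[n]).
\]
With $S_K=K(K+\sigma^2I)^{-1}$, compute the smoothing matrix
\begin{equation}\label{eq.S}
S=S_{\widehat K},\qquad \widehat K=\argmax_{K\in\cK}\ \tr S_K .
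\end{equation}
\item[Stage 2:] Let $\Theta$ be the set of tuples $(\theta_1,\dots,\theta_n)$ of output codes with $\|\theta_i\|\le R$ and $\|\theta_i-\theta_j\|\le\kappa_\cX L\|\ab_i-\ab_j\|$. Compute
\begin{equation}\label{eq.theta}
\widehat\theta=\argmin_{\theta\in\Theta}\ \sum_{i=1}^n\Big\|\theta_i-\sum_{j=1}^nS_{ij}\bb_j\Big\|^2 .
\end{equation}
\end{description}
Both are convex programs with unique solutions. With the functions of Lemma \ref{lem.net} for $\eta=R/(\kappa_\cX Ln)$, the estimator is
\begin{equation}\label{eq.est}
\Psi_\NN=D_\cY\circ\Gamma_\NN\circ E_\cX,\qquad \Gamma_\NN(\ab)=\sum_{i=1}^n\omega_i(\ab)\,\widehat\theta_i .
\end{equation}

\begin{remark}\label{rem.full}
Let $\Psi_\NN^\circ$ denote \eqref{eq.est} with identity encoders and decoders and $\kappa_\cX=1$. This is still a finite network. It reads $u$ only through the numbers $\langle u,u_i\rangle$. Each $\widehat\theta_i$ lies in the span of the $v_j$, because projecting onto that span preserves $\Theta$ and does not increase the objective in \eqref{eq.theta}. Thus $\Psi_\NN^\circ$ is an encoder--decoder network with $d_\cX,d_\cY\le n$.
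\end{remark}

\section{Main results}\label{sec.main}

\subsection{Assumptions}

\begin{assumption}[Lipschitz operator]\label{as.Psi}
$\Psi\in\Lip(\cX,\cY)$.
\end{assumption}

\begin{assumption}[Noise]\label{as.noise}
For $\epsilon\sim\mu$, we have $\EE\epsilon=0$ and $\EE\|\epsilon\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Encoders and decoders]\label{as.ED}
The encoders are $1$-Lipschitz and $E_\cY(0)=0$. The decoders are Lipschitz with constants $\kappa_\cX,\kappa_\cY\ge1$. For $\gamma$-almost every $u$, we have $\EE_\epsilon E_\cY(\Psi(u)+\epsilon)=E_\cY(\Psi(u))$.
\end{assumption}

The assumptions of \cite{LYCZL} imply these. One extends $\Psi$ from the support of $\gamma$, divides each encoder by its Lipschitz constant, and compensates in the decoder. We need neither compact support nor bounded noise. Orthonormal basis encoders, PCA encoders and identity maps satisfy Assumption \ref{as.ED} with $\kappa_\cX=\kappa_\cY=1$.

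\subsection{Generalization error with general encoders and decoders}

Let $\nu$ be a probability measure on a Hilbert space $\cH$. Our bounds use three quantities. The first is a Pinsker-type functional. If $\lambda_j(\Phi,\nu)$ are the eigenvalues of $\int\Phi\otimes\Phi\,d\nu$, put
\[
\sP_n(\nu)=\sup_{\Phi\in\Lip(\cH,\ell^2)}\ \sum_j\frac{t\,\lambda_j(\Phi,\nu)}{t+\lambda_j(\Phi,\nu)} .
\]
The second measures how well a sample represents $\nu$. With $\cG$ the set of $L$-Lipschitz functions from $\cH$ to $[0,R]$, put
\[
\Delta(\nu,\nu')=\sup_{g\in\cG}\big|\|g\|_\nu-\|g\|_{\nu'}\big|,\qquad
\Delta_n(\nu)=\big(\EE\,\Delta(\nu,\nu_n)^2\big)^{1/2}.
\]
The third is a penalized quantization error. With the infimum over nonempty finite $Z\subset\cH$, put
\[
\sQ_n(\nu)=\inf_Z\Big\{\int\varrho(u,Z)^2\,d\nu(u)+\tau|Z|\Big\}.
\]
Finally, define
\begin{gather*}
\sB_n(\nu)=\sqrt{\sP_n(\nu)}+5\Delta_n(\nu)+R/n,\\
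\cE_\cX=\|D_\cX\circ E_\cX-\mathrm{id}\|_\gamma,\qquad
\cE_\cY=\|D_\cY\circ E_\cY\circ\Psi-\Psi\|_\gamma .
\end{gather*}

\begin{theorem}\label{thm.general}
In Setting \ref{setting}, let Assumptions \ref{as.Psi}--\ref{as.ED} hold and put $\nu=(E_\cX)_\#\gamma$. For every $n\ge1$, the network \eqref{eq.est} satisfies
\begin{equation}\label{eq.main}
\sqrt{\cR(\Psi_\NN)}\le\kappa_\cX\kappa_\cY\,\sB_n(\nu)+2\kappa_\cY L\,\cE_\cX+\cE_\cY .
\end{equation}
Moreover, $\sB_n(\nu)\le\sB_n(\gamma)$ and $\sB_n(\nu)\le14\sqrt{\sQ_n(\nu)}$.
\end{theorem}

Theorem \ref{thm.general} is proved in Section \ref{pf.general}. The first term of \eqref{eq.main} is the estimation error, and the other two are projection errors. Since $\sB_n(\gamma)$ does not involve the encoders, the encoding dimensions need not be balanced against $n$. The next corollary, proved in the same section, gives the direct comparison with \eqref{eq.old}.

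\begin{corollary}\label{cor.rate}
Under the conditions of Theorem \ref{thm.general}, suppose that $\|u\|\le R_\cX$ on the support of $\gamma$ and that $d_\cX<\infty$. Then
\[
\cR(\Psi_\NN)\le784\,\kappa_\cX^2\kappa_\cY^2\,(\sigma^2+R^2+9L^2R_\cX^2)\,n^{-\frac{2}{2+d_\cX}}+16\kappa_\cY^2L^2\cE_\cX^2+2\cE_\cY^2 .
\]
\end{corollary}

The two projection terms are those of \cite{LYCZL}. The first term has no $d_\cY$ and no logarithm, and $d_\cX$ enters only through the exponent.

\subsection{Optimality for every input measure}

Our benchmark is the minimax risk
\[
\sM_n(\gamma)=\inf_{\widehat\Psi}\ \sup_{\Psi,\mu}\ \cR(\widehat\Psi).
\]
The infimum is over all measurable estimators, \emph{including those that depend on $\gamma$}. The supremum is over $\Psi\in\Lip(\cX,\cY)$ and over centered noise laws with $\|\epsilon\|\le\sigma$ almost surely, which is the noise model of \cite{LYCZL}.

\begin{theorem}\label{thm.every}
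Let $\dim\cY=\infty$ and $n\ge\sigma^2/R^2$, and put $\Lambda=\log(4n)+R^2/\sigma^2$. There is an absolute constant $C$ such that, for every Borel probability measure $\gamma$ on $\cX$,
\[
\sM_n(\gamma)\le\sup_{\Psi,\mu}\cR(\Psi_\NN^\circ)\le\sB_n(\gamma)^2\le196\,\sQ_n(\gamma)\le C\Lambda\,\sM_n(\gamma).
\]
\end{theorem}

Theorem \ref{thm.every} is proved in Section \ref{pf.every}. It assumes no independence of coordinates, density, moment or eigenvalue decay. It also identifies the minimax risk of every measure, up to a factor of order $\Lambda$, with a quantization error.

For known product measures, the series estimator of \cite{Liu} has no logarithmic loss, and we do not improve on it there. The next theorem shows that some such loss is necessary for any estimator that has to serve all measures.

\begin{theorem}\label{thm.price}
Let $\dim\cX=\infty$, $\cY\neq\{0\}$ and $L=R=\sigma=1$, and fix an integer $b\ge1$. For all sufficiently large $n$, there is a finite family of pairs $(\gamma_\xi,\Psi_\xi)$, with $\gamma_\xi$ finitely supported on the unit sphere and $\Psi_\xi\in\Lip(\cX,\cY)$, such that the following hold.
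\begin{enumerate}
\item[(i)] For every $\xi$, we have $\sM_n(\gamma_\xi)\le Cb\sqrt{\log\log n/\log n}$, where $C$ is an absolute constant.
\item[(ii)] Every estimator that does not depend on $\xi$ and receives at most $n^b$ noiseless samples has generalization error at least $1/800$ for some $\xi$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm.price} is proved in Section \ref{pf.price}. For infinite-dimensional $\cX$ and $\cY$, $L=R=\sigma=1$ and large $n$, the two theorems give
\begin{equation}\label{eq.price}
c\sqrt{\frac{\log n}{\log\log n}}\ \le\ \inf_{\widehat\Psi}\ \sup_\gamma\ \frac{\sup_{\Psi,\mu}\cR(\widehat\Psi)}{\sM_n(\gamma)}\ \le\ C\log n
\end{equation}
with absolute constants $c,C>0$. The network $\Psi_\NN^\circ$ achieves the upper bound.

\section{Exact constants under low-dimensional structures}\label{sec.lowD}

The measures in Theorem \ref{thm.price} have a dimension that grows with $n$. For a fixed regular measure of finite dimension, not knowing the measure costs nothing to first order.

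\begin{assumption}\label{as.lowD}
There are real numbers $d_0,A_0>0$ with the following properties. For $0<\delta\le1$, the support of $\gamma$ is covered by at most $A_0\delta^{-d_0}$ sets of diameter at most $\delta$. For every $\delta>0$, each ball of radius $\delta$ has measure at most $A_0\delta^{d_0}$.
\end{assumption}

This covers any bounded density on a compact smooth $d_0$-dimensional submanifold of $\cX$, and any compactly supported Ahlfors regular measure. The density need not be continuous or bounded below.

\begin{theorem}\label{thm.lowD}
Let $\dim\cY=\infty$ and let $\gamma$ satisfy Assumption \ref{as.lowD}. As $n\to\infty$, we have $\sM_n(\gamma)\asymp n^{-2/(2+d_0)}$ and $\sB_n(\gamma)^2/\sM_n(\gamma)\to1$. In particular,
\[
\sup_{\Psi,\mu}\cR(\Psi_\NN^\circ)=(1+o(1))\,\sM_n(\gamma).
\]
\end{theorem}

Theorem \ref{thm.lowD} is proved in Section \ref{pf.lowD}. For comparison, the manifold bound of \cite{LYCZL} has order $d_\cY^{(4+d_0)/(2+d_0)}d_\cX^2\,n^{-2/(2+d_0)}\operatorname{polylog}(n)$, and its architecture depends on $d_0$.

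\section{Proof of main results}\label{sec.proof}

\subsection{Preliminaries}

The next three lemmas are proved in Appendices \ref{app.basic}--\ref{app.prior}.

\begin{lemma}\label{lem.basic}
For probability measures $\nu,\nu'$ on $\cH$,
\[
\sqrt{\sP_n(\nu')}\le\sqrt{\sP_n(\nu)}+\Delta(\nu,\nu'),\qquad \sB_n(\nu)\le14\sqrt{\sQ_n(\nu)} .
\]
\end{lemma}

\begin{lemma}\label{lem.smooth}
Let $\nu_n$ be the empirical measure of $\ab_1,\dots,\ab_n$. For every $K\in\cK$, the matrix \eqref{eq.S} satisfies
\[
\tr\big((I-S)K(I-S)\big)+\sigma^2\tr S^2\le n\,\kappa_\cX^2\,\sP_n(\nu_n).
\]
\end{lemma}

\begin{lemma}\label{lem.prior}
If $\dim\cY=\infty$, then $\sM_n(\gamma)\ge\sP_n(\gamma)$.
\end{lemma}

We also need a way to bound $\sP_n$ from below. For $\Phi\in\Lip(\cX,\ell^2)$, the operator $G=\int\Phi\otimes\Phi\,d\gamma$ satisfies
\[
\tr G=\|\Phi\|_\gamma^2,\qquad \tr G^2=\iint\langle\Phi(u),\Phi(u')\rangle^2\,d\gamma(u)\,d\gamma(u').
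\]
If $G\ne0$, the Cauchy--Schwarz inequality applied to its eigenvalues gives
\begin{equation}\label{eq.CS}
\sP_n(\gamma)\ge\frac{t\,(\tr G)^2}{\tr G^2+t\tr G}.
\end{equation}
For $s>0$, let $\varphi_s:\cX\to\ell^2$ be a feature map of the Gaussian kernel, so that $\langle\varphi_s(u),\varphi_s(u')\rangle=\exp(-\|u-u'\|^2/(2s^2))$. It has unit norm and is $1/s$-Lipschitz.

\subsection{Proof of Theorem \ref{thm.general} and Corollary \ref{cor.rate}}\label{pf.general}

We bound the error at the training inputs and then transfer it to a new input.

\begin{proof}[Proof of Theorem \ref{thm.general}]
Write $\rms(X)=(\EE X^2)^{1/2}$. For a tuple of $n$ vectors, write $\|\theta\|_n^2=n^{-1}\sum_i\|\theta_i\|^2$. Let $F=E_\cY\circ\Psi$ and $\Gamma=F\circ D_\cX$. The map $\Gamma$ is $\kappa_\cX L$-Lipschitz and bounded by $R$. Hence $\theta^*=(\Gamma(\ab_i))_i$ lies in $\Theta$, and its Gram matrix lies in $\cK$. Also,
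\begin{equation}\label{eq.proj}
\|F-\Gamma\circ E_\cX\|_\gamma\le L\cE_\cX .
\end{equation}

\paragraph{Error at the training inputs.}
Decompose $\bb_i=\theta_i^*+\beta_i+\zeta_i$, where $\beta_i=F(u_i)-\Gamma(\ab_i)$ and $\zeta_i=\bb_i-F(u_i)$. Given the inputs, the $\zeta_i$ are independent and centered, with second moments at most $\sigma^2$. The matrix $S$ depends only on the inputs. Lemma \ref{lem.smooth} therefore gives
\[
\EE\big[\|S(\theta^*+\zeta)-\theta^*\|_n^2\,\big|\,u_1,\dots,u_n\big]\le\kappa_\cX^2\sP_n(\nu_n).
\]
Since $0\preceq S\preceq I$, \eqref{eq.proj} gives $\rms(\|S\beta\|_n)\le L\cE_\cX$. Projection onto the closed convex set $\Theta$ does not increase the distance to $\theta^*$. By Lemma \ref{lem.basic} and Minkowski's inequality,
\begin{equation}\label{eq.insample}
\rms(\|\widehat\theta-\theta^*\|_n)\le\kappa_\cX\big(\sqrt{\sP_n(\nu)}+\Delta_n(\nu)\big)+L\cE_\cX .
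\end{equation}

\paragraph{Error at a new input.}
Fix the sample. Extend $\ab_i\mapsto\widehat\theta_i$ to a $\kappa_\cX L$-Lipschitz map $\widetilde\Gamma$ bounded by $R$. The function $\|\widetilde\Gamma(\cdot)-\Gamma(\cdot)\|/(2\kappa_\cX)$ belongs to $\cG$, so
\[
\|\widetilde\Gamma-\Gamma\|_\nu\le\|\widehat\theta-\theta^*\|_n+2\kappa_\cX\Delta(\nu,\nu_n).
\]
The function $g_0(\ab)=\min\{L\min_i\|\ab-\ab_i\|,R\}$ belongs to $\cG$ and vanishes on the sample. Hence $\|g_0\|_\nu\le\Delta(\nu,\nu_n)$. By Lemma \ref{lem.net},
\[
\|\Gamma_\NN(\ab)-\widetilde\Gamma(\ab)\|\le\sum_i\omega_i(\ab)\|\widetilde\Gamma(\ab_i)-\widetilde\Gamma(\ab)\|\le2\kappa_\cX g_0(\ab)+R/n .
\]
It follows that
\begin{equation}\label{eq.outsample}
\|\Gamma_\NN-\Gamma\|_\nu\le\|\widehat\theta-\theta^*\|_n+4\kappa_\cX\Delta(\nu,\nu_n)+R/n .
\end{equation}

\paragraph{Combining the bounds.}
By \eqref{eq.proj} and the Lipschitz property of $D_\cY$,
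\[
\|\Psi_\NN-\Psi\|_\gamma\le\kappa_\cY\big(\|\Gamma_\NN-\Gamma\|_\nu+L\cE_\cX\big)+\cE_\cY .
\]
Inserting \eqref{eq.outsample} and \eqref{eq.insample} proves \eqref{eq.main}. Composition with the $1$-Lipschitz map $E_\cX$ preserves the classes that define $\sP_n$ and $\Delta_n$, so $\sB_n(\nu)\le\sB_n(\gamma)$. The last claim is part of Lemma \ref{lem.basic}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.rate}]
The measure $\nu$ is supported in a ball of radius $R_\cX$ in $\RR^{d_\cX}$. This ball has a $\delta$-net with at most $\max\{1,(3R_\cX/\delta)^{d_\cX}\}$ points. The choice $\delta=3R_\cX n^{-1/(2+d_\cX)}$ gives
\[
\sQ_n(\nu)\le(9L^2R_\cX^2+\sigma^2+R^2)\,n^{-2/(2+d_\cX)}.
\]
Now square \eqref{eq.main} and use $(x+y+z)^2\le4x^2+4y^2+2z^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.every}}\label{pf.every}

By Theorem \ref{thm.general} and Lemma \ref{lem.prior}, it suffices to prove $\sQ_n(\gamma)\le C\Lambda\sP_n(\gamma)$. We compare both sides with a local radius. The radius and the greedy selection in Step 2 are adapted from the facility location algorithm of Mettu and Plaxton \cite{MP}.

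\begin{proof}[Proof of Theorem \ref{thm.every}]
\textbf{Step 1: a local radius.} Let $B(u,r)$ be the closed ball for the metric $\varrho$, and put
\[
r(u)=\inf\{r>0:\ r^2\gamma(B(u,r))\ge\tau\}.
\]
Since $\tau\le2R^2$, we have $\sqrt\tau\le r(u)\le2R$. The inclusion $B(u,r)\subset B(u',r+\varrho(u,u'))$ shows that $|r(u)-r(u')|\le\varrho(u,u')$. Taking limits from the right and from the left gives
\begin{equation}\label{eq.radius}
r(u)^2\,\gamma\{u':\varrho(u,u')<r(u)\}\le\tau\le r(u)^2\,\gamma(B(u,r(u))).
\end{equation}

\medskip\noindent\textbf{Step 2: upper bound on $\sQ_n$.} Given $c_1,\dots,c_{j-1}$, let
\[
U_j=\{u:\ \varrho(u,c_i)>3r(u)\text{ for all }i<j\}.
\]
If $U_j\ne\emptyset$, choose $c_j\in U_j$ with $r(c_j)\le2\inf_{U_j}r$, and put $B_j=B(c_j,r(c_j))$.

For $i<j$ we have $c_j\in U_i$, so $r(c_i)\le2r(c_j)$. Hence $\varrho(c_i,c_j)>3r(c_j)\ge r(c_i)+r(c_j)$, and the balls $B_j$ are disjoint. Each has mass at least $\tau/(4R^2)$, so the process stops with a finite set $Z$. At that point $\varrho(u,Z)\le3r(u)$ for every $u$.

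Next, $r\ge r(c_j)/2$ on $B_j$. Indeed, a point $u\in B_j$ with $r(u)<r(c_j)/2$ would lie outside $U_j$. Then $\varrho(c_i,c_j)\le3r(u)+r(c_j)<3r(c_j)$ for some $i<j$, which contradicts $c_j\in U_j$. By \eqref{eq.radius}, $\tau|Z|\le\sum_jr(c_j)^2\gamma(B_j)\le4\|r\|_\gamma^2$. Therefore
\begin{equation}\label{eq.Qr}
\sQ_n(\gamma)\le13\|r\|_\gamma^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: a feature map with varying bandwidth.} For $k\in\mathbb Z$, let $\psi_k(u)$ be the distance from $r(u)$ to $\RR\setminus(2^{k-1},2^{k+1})$. Each $\psi_k$ is $L$-Lipschitz, and $\psi_k(u)\le\min\{2^k,r(u)\}$. At each $u$, at most two of these numbers are nonzero, and one of them is at least $r(u)/3$. Define
\[
\Phi(u)=\frac1{\sqrt{12\Lambda}}\bigoplus_{k\in\mathbb Z}\psi_k(u)\,\varphi_{s_k}(u),\qquad s_k=\frac{2^{k-1}}{L\sqrt\Lambda}.
\]
Since $\Lambda\ge1$,
\[
\frac{r(u)^2}{108\Lambda}\le\|\Phi(u)\|^2\le\frac{r(u)^2}{6\Lambda}\le R^2 .
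\]
Furthermore,
\begin{align*}
12\Lambda\|\Phi(u)-\Phi(u')\|^2
&=\sum_k(\psi_k(u)-\psi_k(u'))^2+\sum_k\psi_k(u)\psi_k(u')\|\varphi_{s_k}(u)-\varphi_{s_k}(u')\|^2\\
&\le(4+8\Lambda)L^2\|u-u'\|^2,
\end{align*}
because the first sum has at most four nonzero terms and the second at most two. Thus $\Phi\in\Lip(\cX,\ell^2)$.

\medskip\noindent\textbf{Step 4: lower bound on $\sP_n$.} If $\psi_k(u)\ne0$, then $2^{k-1}<r(u)$. For such $k$ we have $\psi_k(u')\le2r(u)$ and $s_k\le r(u)/(L\sqrt\Lambda)$. By the Cauchy--Schwarz inequality,
\[
\langle\Phi(u),\Phi(u')\rangle^2\le\|\Phi(u)\|^2\,\frac{2r(u)^2}{3\Lambda}\exp\Big(-\frac{\Lambda\,\varrho(u,u')^2}{r(u)^2}\Big).
\]
Integrate in $u'$, treating $\varrho(u,u')<r(u)$ by \eqref{eq.radius}, and then integrate in $u$. Since $4R^2e^{-\Lambda}\le\tau\le\Lambda t$,
\[
\tr G^2\le\frac{2}{3\Lambda}\big(\tau+4R^2e^{-\Lambda}\big)\tr G\le\frac43\,t\tr G .
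\]
Now \eqref{eq.CS} gives $\sP_n(\gamma)\ge\frac37\tr G\ge\|r\|_\gamma^2/(252\Lambda)$. Together with \eqref{eq.Qr}, this completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm.price}}\label{pf.price}

The hard measure consists of two well-separated clusters, and the operator is constant on each. Membership in a cluster is masked by random tables that are too large to be learned. An estimator that knows the measure does much better, because all Lipschitz maps on the support are close to one space of dimension at most $\sqrt n$.

The construction uses polynomials over a finite field. Let $p$ be a large prime, and put
\[
d=(p-1)/2,\qquad \ell=100p .
\]
Let $\RM_j$ be the space of functions $\FF_p^\ell\to\FF_p$ given by polynomials of total degree at most $j$. The weight $\wt(f)$ is the fraction of points at which $f\ne0$.

Let $h$ be a uniformly random linear form, possibly zero, and let $s\in\FF_p$ be independent and uniform. Put $H=\{x:h(x)=s\}$. Then $\one_H=1-(h-s)^{p-1}\in\RM_{2d}$ and $\EE\wt(\one_H)=1/p$. For a linear functional $\beta$ on $\RM_{3d}$, define
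\[
\rej(\beta)=\PP_H\big[\beta(\one_Hg)\ne0\text{ for some }g\in\RM_d\big].
\]
Clearly $\rej(\beta-\beta')\le\rej(\beta)+\rej(\beta')$. The following lemmas are proved in Appendices \ref{app.test} and \ref{app.light}.

\begin{lemma}\label{lem.test}
Let $p$ be sufficiently large and let $\beta$ be a linear functional on $\RM_{3d}$.
\begin{enumerate}
\item[(a)] If $\beta\ne0$ and $\beta$ vanishes on $\RM_d$, then $\rej(\beta)\ge1/8$.
\item[(b)] If $\rej(\beta)\le1/16$, then on $\RM_d$ the functional $\beta$ is a linear combination of at most $4p\rej(\beta)$ point evaluations.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem.light}
Call $f\in\RM_{3d+1}$ light if $\wt(f)\le1/50$. For sufficiently large $p$, there are at most $p^{\,p^2(\ell+275^p)}$ light functions.
\end{lemma}

Lemma \ref{lem.test} is a dual form of optimal Reed--Muller testing \cite{BKSSZ,KM}. We prove it directly because we need constants independent of $p$. Lemma \ref{lem.light} follows the derivative method of Kaufman, Lovett and Porat \cite{KLP}.

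\begin{proof}[Proof of Theorem \ref{thm.price}]
Let $T=\sqrt{\log n/\log\log n}$ and choose a prime $p\in[T,2T]$. Put
\[
a=\lfloor p/100\rfloor,\qquad q=\lceil4(2n^b)^{1/a}\rceil,\qquad k=\frac{p}{2000\,b}.
\]
The letters $A,B$ range over the $a$-element subsets of $[2a]$, of which there are at most $4^a$. We write $x^A=\prod_{i\in A}x_i$.

\medskip\noindent\textbf{Step 1: the two clusters.} Define a subspace of $(\RM_{3d+1})^{2a}$ by
\[
\cC=\Big\{\Big(g_i+\sum_{j=1}^{2a}x_jg_{ij}\Big)_{i\in[2a]}:\ g_i,g_{ij}\in\RM_{3d},\ g_{ij}=-g_{ji}\Big\}.
\]
By antisymmetry,
\begin{equation}\label{eq.syz}
\sum_ix_iz_i\in\RM_{3d+1}\qquad\text{for every }z\in\cC .
\end{equation}
Let $W$ be the space of multilinear homogeneous polynomials of degree $3d+2-a$ in $x_{2a+1},\dots,x_\ell$. We will choose $w\in W$ in Step 2. For $i\in A$, let $z^{A,i}\in(\RM_{3d+1})^{2a}$ have $i$th component $w\,x^{A\setminus\{i\}}$ and all other components zero. For distinct $i,j\in A$, the choice $g_{ij}=w\,x^{A\setminus\{i,j\}}$ shows that
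\begin{equation}\label{eq.move}
z^{A,i}-z^{A,j}\in\cC .
\end{equation}

Let $\xi=(\xi_A)_A$ be any family of tables $\xi_A:[q]^A\to\FF_p$. For $c\in\{0,1\}$, put
\[
\Omega_c=\Big\{(y,z):\ y\in[q]^{2a},\ z\in\cC+\sum_A\big(\xi_A(y_A)+c\big)z^{A,\min A}\Big\}.
\]
Using a fixed orthonormal family in $\cX$, identify $(y,z)$ with the unit vector
\[
u=\frac1{2\sqrt a}\sum_{i=1}^{2a}\Big(e_{i,y_i}+p^{-\ell/2}\sum_{x\in\FF_p^\ell}e_{i,x,z_i(x)}\Big).
\]
This identification does not depend on $\xi$, and
\begin{equation}\label{eq.dist}
\|u-u'\|^2=\frac1{2a}\sum_{i=1}^{2a}\big(\one[y_i\ne y_i']+\wt(z_i-z_i')\big).
\end{equation}

\medskip\noindent\textbf{Step 2: separating the clusters.} Call $w$ bad if there are a set $A$ and light functions $(f_i)_{i\in A}$ such that, after setting $x_j=0$ for $j\in[2a]\setminus A$,
\begin{equation}\label{eq.bad}
\sum_{i\in A}x_if_i\equiv w\,x^A\pmod{\RM_{3d+1}}.
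\end{equation}
A nonzero multilinear homogeneous polynomial of degree $3d+2$ is not in $\RM_{3d+1}$. Hence $A$ and $(f_i)$ determine $w$. By Lemma \ref{lem.light}, at most $4^ap^{\,ap^2(\ell+275^p)}$ elements of $W$ are bad. On the other hand, $1.4p\le3d+2-a\le1.5p$, so
\[
\dim W\ge\binom{99p}{3d+2-a}\ge66^{1.4p}\ge350^p .
\]
For large $p$ we can therefore fix a $w$ that is not bad.

Let $(y,z)\in\Omega_0$ and $(y',z')\in\Omega_1$. By \eqref{eq.syz},
\[
\sum_ix_i(z_i'-z_i)\equiv w\sum_B\big(\xi_B(y_B')-\xi_B(y_B)+1\big)x^B\pmod{\RM_{3d+1}}.
\]
Suppose that, for some $A$, we had $y_A=y_A'$ and $z_i'-z_i$ were light for all $i\in A$. Setting $x_j=0$ for $j\in[2a]\setminus A$ would then give \eqref{eq.bad}, which is impossible. So more than $a$ of the summands in \eqref{eq.dist} exceed $1/50$, and the clusters are at distance at least $1/10$.

Let $\gamma_\xi$ be uniform on $\Omega_0\cup\Omega_1$. Fix a unit vector $v_0\in\cY$, and let $\Psi_\xi=(-1)^cv_0/20$ on $\Omega_c$. This map is $1$-Lipschitz, so it extends to an element of $\Lip(\cX,\cY)$.

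\medskip\noindent\textbf{Step 3: proof of (ii).} Draw all entries of $\xi$ independently and uniformly. A draw from $\gamma_\xi$ is obtained by choosing $y$, $c$ and $g\in\cC$ independently and uniformly, and setting
\[
z=g+\sum_A(\xi_A(y_A)+c)z^{A,\min A}.
\]
Consider the event that, for every $A$, the subword $y_A$ of the test point differs from the corresponding subword of every training point. This event depends only on the $y$'s, and its probability is at least $1-4^an^bq^{-a}\ge1/2$.

On this event, the entries $\xi_A(y_A)$ used by the test point remain independent and uniform given the training data and the test values of $y$, $c$ and $g$. The conditional law of the test value $z$ therefore does not depend on $c$. Hence $c$ is a fair bit given the training data and the test input, and any prediction has conditional mean squared error at least $1/400$. The generalization error averaged over $\xi$ is at least $1/800$, which proves (ii).

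\medskip\noindent\textbf{Step 4: an energy bound for Lipschitz maps.} Fix $\xi$. We define two kinds of averaging operators on $L^2(\gamma_\xi)$. Each is a conditional expectation, hence an orthogonal projection.

For $i\in[2a]$, call $(y,z)$ and $(y',z')$ $i$-equivalent if $y$ and $y'$ agree outside $i$ and
\[
z'=z+\sum_{A\ni i}\big(\xi_A(y_A')-\xi_A(y_A)\big)z^{A,i}.
\]
By \eqref{eq.move}, this is an equivalence relation on each $\Omega_c$, with one point of each class for each value of $y_i$. Let $P_i$ average over these classes, and put $\cL_1=\sum_{i=1}^{2a}(I-P_i)$. Two $i$-equivalent points differ only in $y_i$ and $z_i$, so their squared distance is at most $1/a$.

For $i\in[2a]$, let $U_{i,H}\subset\cC$ consist of the vectors whose $i$th component lies in $\one_H\RM_d$ and whose other components vanish. Let $U_{0,H}\subset\cC$ consist of the vectors $(\sum_jx_jg_{ij})_i$ with $g_{ij}=-g_{ji}\in\one_H\RM_d$. Let $P_{i,H}$ average over translations of $z$ by $U_{i,H}$, and put
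\[
\cL_2=p\sum_{i=0}^{2a}\EE_H(I-P_{i,H}).
\]
By \eqref{eq.dist}, these translations move a point by a squared distance of at most $\wt(\one_H)/(2a)$ when $i\ge1$, and at most $\wt(\one_H)$ when $i=0$.

For a conditional expectation $P$, we have $\langle\Psi,(I-P)\Psi\rangle=\frac12\EE\|\Psi(u)-\Psi(u')\|^2$, where $u,u'$ are conditionally independent draws from the same class. Every $1$-Lipschitz map $\Psi$ therefore satisfies
\begin{equation}\label{eq.energy}
\langle\Psi,(\cL_1+\cL_2)\Psi\rangle\le1+\tfrac12+\tfrac12=2 .
\end{equation}

\medskip\noindent\textbf{Step 5: counting small eigenvalues.} Let $m$ be the number of eigenvalues of $\cL_1+\cL_2$ that are at most $k$, counted with multiplicity. For $c\in\{0,1\}$ and a linear functional $\alpha:\cC\to\FF_p$, let $V_{c,\alpha}$ consist of the complex functions supported on $\Omega_c$ with
\[
f(y,z+g)=\exp\big(2\pi\mathrm i\,\alpha(g)/p\big)f(y,z)\qquad(g\in\cC).
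\]
These spaces form an orthogonal decomposition of complex $L^2(\gamma_\xi)$. All our operators commute with translations by $\cC$, so they preserve each $V_{c,\alpha}$.

We first treat $\cL_2$. It acts on $V_{c,\alpha}$ as the scalar
\[
\lambda(\alpha)=p\sum_{i=0}^{2a}\PP_H\big[\alpha\text{ is nonzero on }U_{i,H}\big].
\]
Define functionals $\alpha_i$ and $\alpha_{ij}$ on $\RM_{3d}$ as follows. The value $\alpha_i(g)$ is that of $\alpha$ at the vector with $g$ in component $i$. For $i\ne j$, the value $\alpha_{ij}(g)$ is that of $\alpha$ at the vector with $x_jg$ in component $i$ and $-x_ig$ in component $j$. The remaining components are zero. These functionals determine $\alpha$, and
\[
\alpha_{ij}(g)=\alpha_i(x_jg)-\alpha_j(x_ig)\qquad(g\in\RM_d).
\]
If $\lambda(\alpha)\le k$, then $\sum_i\rej(\alpha_i)\le k/p$ and $\rej(\alpha_{ij})\le k/p$.

Among functionals with $\lambda(\alpha)\le k$, the restrictions of the $\alpha_i$ to $\RM_d$ determine $\alpha$. To see this, let $\alpha,\alpha'$ have the same restrictions. Since $\rej(\alpha_i-\alpha_i')\le2k/p<1/8$, Lemma \ref{lem.test}(a) gives $\alpha_i=\alpha_i'$. Then $\alpha_{ij}-\alpha_{ij}'$ vanishes on $\RM_d$, and the same lemma gives $\alpha_{ij}=\alpha_{ij}'$.

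By Lemma \ref{lem.test}(b), these restrictions involve at most $4k$ point evaluations in total. Each is specified by an index, a point and a coefficient. Hence
\begin{equation}\label{eq.count}
\#\{\alpha:\lambda(\alpha)\le k\}\le(2a\,p^{\ell+1})^{4k}.
\end{equation}

We next treat $\cL_1$ by the usual diamagnetic comparison of heat traces. The space $V_{c,\alpha}$ has an orthonormal basis with one function supported over each $y\in[q]^{2a}$. Let $P_i^0$ average over the $i$th coordinate of $[q]^{2a}$. In this basis, the entries of $P_i$ have the same moduli as those of $P_i^0$. The trace of any product of the $P_i$ is therefore at most, in modulus, the trace of the corresponding product of the $P_i^0$. Expanding $\exp(s\sum_iP_i)$ in a power series gives, for $s>0$,
\[
\tr_{V_{c,\alpha}}e^{-s\cL_1}\le\tr\exp\Big(-s\sum_i(I-P_i^0)\Big)=\big(1+(q-1)e^{-s}\big)^{2a}.
\]
With $s=\log q$, this shows that $\cL_1$ has at most $4^aq^k$ eigenvalues in $[0,k]$ on $V_{c,\alpha}$. Together with \eqref{eq.count},
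\[
m\le2\cdot4^a\,q^k\,(2a\,p^{\ell+1})^{4k}.
\]
Our choice of $p$ gives $p^2\log p\le(2+o(1))\log n$. Consequently,
\[
4k\log(2a\,p^{\ell+1})\le(0.4+o(1))\log n,\qquad k\log q=(0.05+o(1))\log n,\qquad a=o(\log n).
\]
Thus $m\le\sqrt n$ for large $n$.

\medskip\noindent\textbf{Step 6: proof of (i).} An estimator that knows $\gamma_\xi$ can use a real orthonormal family $f_1,\dots,f_m$ of eigenfunctions for these eigenvalues. By \eqref{eq.energy}, projecting a $1$-Lipschitz map onto their span, with coefficients in $\cY$, leaves a squared error of at most $2/k$. The estimate $n^{-1}\sum_if_j(u_i)v_i$ of the $j$th coefficient is unbiased, with variance at most $(R^2+\sigma^2)/n=2/n$. Hence
\[
\sM_n(\gamma_\xi)\le\frac2k+\frac{2m}n\le\frac{4000\,b}{T}+\frac2{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm.lowD}}\label{pf.lowD}

\begin{proof}[Proof of Theorem \ref{thm.lowD}]
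Put $s=n^{-1/(2+d_0)}$. Lemma \ref{lem.prior} and Theorem \ref{thm.general} give
\[
\sP_n(\gamma)\le\sM_n(\gamma)\le\sup_{\Psi,\mu}\cR(\Psi^\circ_\NN)\le\sB_n(\gamma)^2\le196\,\sQ_n(\gamma).
\]
A cover at scale $s$ shows that $\sQ_n(\gamma)=O(s^2)$. It therefore suffices to prove $\sP_n(\gamma)\gtrsim s^2$ and $\Delta_n(\gamma)=o(s)$.

For large $n$, the map $\Phi=Ls\,\varphi_s$ belongs to $\Lip(\cX,\ell^2)$. The bound on the mass of balls gives
\[
\int e^{-\|u-u'\|^2/s^2}d\gamma(u')\le A_0s^{d_0}\int_0^\infty x^{d_0/2}e^{-x}\,dx .
\]
Thus $\tr G=L^2s^2$ and $\tr G^2=O(s^{4+d_0})=O(s^2/n)$. Now \eqref{eq.CS} yields $\sP_n(\gamma)\gtrsim s^2$.

To bound $\Delta_n$, put $\delta_1=s\log n$ and $\delta_2=n^{-1/(1+d_0)}$. Partition the support into $M_2\le A_0\delta_2^{-d_0}$ fine Borel cells of diameter at most $\delta_2$. Assign each fine cell to a member of a $\delta_1$-cover that it meets. For large $n$, this groups the fine cells into $M_1\le\min\{M_2,A_0\delta_1^{-d_0}\}$ coarse cells of diameter at most $3\delta_1$. Let
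\[
\widetilde\gamma=\sum_{B\text{ coarse}}\gamma_n(B)\,\gamma(\,\cdot\mid B),
\]
omitting null cells. Inequality \eqref{eq.hell} in Appendix \ref{app.basic}, applied to the conditional root mean squares of $g$ on the coarse cells, gives $\EE\Delta(\gamma,\widetilde\gamma)^2\le R^2M_1/n$.

The measures $\widetilde\gamma$ and $\gamma_n$ give the same mass to each coarse cell. We can therefore couple them so that the two points always share a coarse cell, and share a fine cell except with probability
\[
\pi_n=\tfrac12\sum_{B\text{ fine}}|\widetilde\gamma(B)-\gamma_n(B)|.
\]
Comparing both measures with $\gamma$ gives $\EE\pi_n\le\frac12(\sqrt{M_1/n}+\sqrt{M_2/n})\le\sqrt{M_2/n}$. The coupling shows that $\Delta(\widetilde\gamma,\gamma_n)^2\le L^2(\delta_2^2+9\delta_1^2\pi_n)$. Therefore
\[
\Delta_n(\gamma)^2\le2R^2M_1/n+2L^2\big(\delta_2^2+9\delta_1^2\sqrt{M_2/n}\big).
\]
This is $o(s^2)$, because $M_1/n\le A_0s^2(\log n)^{-d_0}$, $\delta_2=o(s)$ and $M_2/n\le A_0n^{-1/(1+d_0)}$.
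\end{proof}

\section{Conclusion}\label{sec.conclusion}

One ReLU network estimator, which uses no information about the input measure, learns Lipschitz operators within a factor $O(\log n)$ of the minimax risk of every measure. On regular finite-dimensional measures it attains the exact asymptotic constant. Over all measures, every estimator loses a power of $\log n$. We have not determined the exact power, which by \eqref{eq.price} lies between $1/2$ and $1$. Theorems \ref{thm.every} and \ref{thm.lowD} use an infinite-dimensional output space and the worst case over noise laws. We do not address their analogues for a fixed output dimension or a fixed noise law, nor adaptation to $L$, $R$ and $\sigma$.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem.net}}\label{app.net}

\begin{proof}
Put $l_i=\|\ab_i\|^2-2\langle\ab,\ab_i\rangle=\|\ab-\ab_i\|^2-\|\ab\|^2$ and $m_i=\min_{j\le i}l_j$. All the $m_i$ are computed in $\lceil\log_2n\rceil$ rounds. In round $k=0,1,\dots$, entry $i$ is replaced by the minimum of entries $i$ and $\max\{1,i-2^k\}$. Each round is one layer of width $3n$, since
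\[
\min\{x,y\}=\ReLU(x)-\ReLU(-x)-\ReLU(x-y).
\]
One more layer computes $h_i=\ReLU(1-(m_i-m_n)/\eta^2)$. With $h_0=0$, we have $h_0\le h_1\le\dots\le h_n=1$. The numbers $\omega_i=h_i-h_{i-1}$ are therefore nonnegative and sum to one.

If $\omega_i>0$, then $h_i>0$, and either $i=1$ or $m_i<m_{i-1}$. Hence $l_i=m_i<m_n+\eta^2$. This says that $\|\ab-\ab_i\|^2<\min_j\|\ab-\ab_j\|^2+\eta^2$.
\end{proof}

\section{Proof of Lemma \ref{lem.basic}}\label{app.basic}

\begin{proof}
Let $\Phi\in\Lip(\cH,\ell^2)$ and $G=\int\Phi\otimes\Phi\,d\nu$. Completing the square gives
\begin{equation}\label{eq.var}
\sum_j\frac{t\lambda_j(\Phi,\nu)}{t+\lambda_j(\Phi,\nu)}=\min_B\big\{\|(I-B)\Phi\|_\nu^2+t\|B\|_{\rm HS}^2\big\},
\end{equation}
where $B$ ranges over Hilbert--Schmidt operators. The minimizer $B=G(G+tI)^{-1}$ satisfies $0\preceq B\preceq I$, so $\|(I-B)\Phi(\cdot)\|\in\cG$. Hence $\|(I-B)\Phi\|_{\nu'}\le\|(I-B)\Phi\|_\nu+\Delta(\nu,\nu')$. Using this $B$ in \eqref{eq.var} for $\nu'$ proves the first inequality.

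For the second, fix a set $Z$ with $M$ points. Put $D=\int\varrho(u,Z)^2d\nu$ and $Q=D+\tau M$. Taking $B$ in \eqref{eq.var} to be the projection onto the span of $\Phi(Z)$ gives $\sP_n(\nu)\le D+tM\le Q$.

For any fixed partition into $M$ cells, with masses $p_j$ and empirical masses $\widehat p_j$,
\begin{equation}\label{eq.hell}
\EE\sup_{0\le g_j\le R}\Big|\Big(\sum_jp_jg_j^2\Big)^{1/2}-\Big(\sum_j\widehat p_jg_j^2\Big)^{1/2}\Big|^2\le R^2\,\EE\sum_j\big(\sqrt{p_j}-\sqrt{\widehat p_j}\big)^2\le\frac{R^2M}n .
\end{equation}
The last step uses $(\sqrt{p_j}-\sqrt{\widehat p_j})^2\le(p_j-\widehat p_j)^2/p_j$ for $p_j>0$.

Apply \eqref{eq.hell} to the Voronoi partition of $Z$. Replacing $g\in\cG$ by its value at the nearest point of $Z$ changes it by at most $\varrho(\cdot,Z)$, and $\EE\|\varrho(\cdot,Z)\|_{\nu_n}^2=D$. Thus
\[
\Delta_n(\nu)\le2\sqrt D+R\sqrt{M/n}\le\sqrt{5Q}.
\]
Since $R/n\le\sqrt Q$, we obtain $\sB_n(\nu)\le(2+5\sqrt5)\sqrt Q\le14\sqrt Q$. Take the infimum over $Z$.
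\end{proof}

\section{Proof of Lemma \ref{lem.smooth}}\label{app.smooth}

\begin{proof}
For an $n\times n$ matrix $B$, let $J(B,K)=\tr((I-B)K(I-B)^\top)+\sigma^2\tr(BB^\top)$. This is affine in $K$. Its minimum over $B$ is $V(K)=\sigma^2\tr S_K$, attained at $S_K$.

For $0<s<1$, put $K_s=(1-s)\widehat K+sK\in\cK$. Since $\widehat K$ maximizes $V$,
\[
V(\widehat K)\ge V(K_s)=(1-s)J(S_{K_s},\widehat K)+sJ(S_{K_s},K)\ge(1-s)V(\widehat K)+sJ(S_{K_s},K).
\]
Thus $J(S_{K_s},K)\le V(\widehat K)$. Letting $s\to0$ gives $J(S,K)\le V(\widehat K)$.

Write $\widehat K$ as the Gram matrix of vectors $\phi_1,\dots,\phi_n$. By the definition of $\cK$, the map $\ab_i\mapsto\phi_i/\kappa_\cX$ extends to some $\Phi\in\Lip(\cH,\ell^2)$, where $\cH$ is the input code space. The nonzero eigenvalues of $\widehat K$ are the nonzero numbers $n\kappa_\cX^2\lambda_j$, with $\lambda_j=\lambda_j(\Phi,\nu_n)$. Since $\kappa_\cX\ge1$,
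\[
V(\widehat K)=n\sum_j\frac{t\kappa_\cX^2\lambda_j}{t+\kappa_\cX^2\lambda_j}\le n\kappa_\cX^2\sP_n(\nu_n).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem.prior}}\label{app.prior}

This is the Gaussian prior argument of \cite{Pinsker,JN}, combined with the bound on Bayes errors in \cite{OV}. Random linear images of a feature map also underlie the lower bound of \cite{Liu}.

\begin{proof}
Projecting onto leading eigenvectors preserves the class $\Lip$. It therefore suffices to consider $\Phi\in\Lip(\cX,\RR^m)$. Let $G=\int\Phi\Phi^\top d\gamma$ have eigenvalues $\lambda_j$.

Fix $0<\vartheta<1$ and identify $\RR^D$ with a subspace of $\cY$. Let $A\in\RR^{D\times m}$ have independent $N(0,\vartheta^2/D)$ entries. Take $\Psi=A\Phi$ and $\epsilon_i\sim N(0,\vartheta^2\sigma^2I_D/D)$. The $D$ output coordinates are independent Gaussian linear models given the inputs. Each row of $A$ has posterior covariance
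\[
\frac{\vartheta^2\sigma^2}{D}\Big(\sum_i\Phi(u_i)\Phi(u_i)^\top+\sigma^2I\Big)^{-1}.
\]
The matrix inverse is convex on positive definite matrices. Hence the loss $X=\|\widehat\Psi-A\Phi\|_\gamma^2$ of any estimator satisfies
\[
\EE X\ge\vartheta^2\sigma^2\tr\big(G(nG+\sigma^2I)^{-1}\big)=\vartheta^2\sum_j\frac{t\lambda_j}{t+\lambda_j}.
\]

Let $\mathcal A$ be the event that $\|A\|_{\rm op}\le1$ and $\|\epsilon_i\|\le\sigma$ for all $i$. By the law of large numbers, $\PP(\mathcal A)\to1$ as $D\to\infty$. Conditionally on $\mathcal A$, the map $A\Phi$ belongs to $\Lip(\cX,\cY)$. The noise vectors remain i.i.d., symmetric, and independent of $A$ and of the inputs, and they are bounded by $\sigma$.

We may assume $\|\widehat\Psi\|\le R$, since projecting onto this ball does not increase the error for any admissible $\Psi$. Then $X\le R^2(1+\|A\|_{\rm HS})^2$, so $\EE X^2$ is bounded uniformly in $D$. Consequently,
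\[
\sup_{\Psi,\mu}\cR(\widehat\Psi)\ge\EE[X\mid\mathcal A]\ge\EE X-\sqrt{\EE X^2\;\PP(\mathcal A^c)} .
\]
Let $D\to\infty$ and then $\vartheta\to1$.
\end{proof}

\section{Proof of Lemma \ref{lem.test}}\label{app.test}

For a linear form $h$, let $S_h$ be the set of $s\in\FF_p$ such that $\beta(\one_{h=s}\,g)\ne0$ for some $g\in\RM_d$. Then $\EE_h|S_h|=p\rej(\beta)$. Writing $\psi(h)=\sum_s\psi(s)\one_{h=s}$ shows that
\begin{equation}\label{eq.kill}
\beta(\psi(h)g)=0\qquad\text{if }g\in\RM_d\text{ and }\psi:\FF_p\to\FF_p\text{ vanishes on }S_h .
\end{equation}

We also use the following fact. Let $j<p$, and let $\lambda$ be a nonzero linear functional on the homogeneous polynomials of degree $j$. The multinomial coefficients of order $j$ are nonzero modulo $p$, so $\lambda(h^j)$ is a nonzero polynomial of degree $j$ in the coefficients of $h$. By the Schwartz--Zippel lemma,
\begin{equation}\label{eq.SZ}
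\PP_h[\lambda(h^j)=0]\le j/p .
\end{equation}

\begin{proof}[Proof of (a)]
Let $d'\in(d,3d]$ be the least degree such that $\beta$ is nonzero on $\RM_{d'}$. Write $d'=i+j$, where $(i,j)=(d,d'-d)$ if $d'\le2d$, and $(i,j)=(d'-d,d)$ otherwise. In both cases,
\[
d\le i\le p-1,\qquad j\le d,\qquad\min\{i,\,p-1-j\}\le d .
\]
The functional $\beta$ is nonzero on some monomial of degree $d'$. Factor that monomial into parts of degrees $i$ and $j$, and apply \eqref{eq.SZ} twice. This gives a form $h_0$ such that $\beta(h_0^ih_1^j)\ne0$ for at least half of all forms $h_1$.

For such an $h_1$, consider the polynomial
\[
\phi(s)=\beta\big((h_0+sh_1)^ih_1^j\big)=\sum_{l=0}^i\binom il s^l\,\beta\big(h_0^{i-l}h_1^{j+l}\big).
\]
If $j+l\ge p$, the identity $h_1^p=h_1$ lowers the degree, and the term vanishes by the minimality of $d'$. Hence $\deg\phi\le d$. Since $\phi(0)\ne0$, at least half of the $2d$ nonzero values of $s$ satisfy $\phi(s)\ne0$.

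If $h_1$ and $s\ne0$ are independent and uniform, then $h=h_0+sh_1$ is uniform. So for at least a quarter of all $h$, there is $g\in\RM_j$ with $\beta(h^ig)\ne0$. For these $h$ and $g$, the minimality of $d'$ gives $\beta(\psi(h)g)\ne0$ for every monic polynomial $\psi$ of degree $i$. By \eqref{eq.kill}, no such $\psi$ vanishes on $S_h$. Thus $|S_h|\ge i+1>p/2$, and $\rej(\beta)\ge1/8$.
\end{proof}

The proof of (b) uses multiplication operators, as in the flat extension method for moment problems \cite{CF}.

\begin{proof}[Proof of (b)]
Put $r=\lfloor2p\rej(\beta)\rfloor\le p/8$, and call $h$ good if $|S_h|\le r$. By Markov's inequality, at least half of all forms are good. If $r=0$, then \eqref{eq.kill} with $\psi=1$ shows that $\beta$ vanishes on $\RM_d$. So assume $r\ge1$. For large $p$ we have $r+1\le d$.

For each good $h$, choose a monic polynomial $\psi_h$ of degree $r$ with $r$ distinct roots in $\FF_p$ that include $S_h$. Let $J$ be the span of the functions $\psi_h(h)$. By \eqref{eq.SZ}, the powers $h^r$ of good forms span the homogeneous polynomials of degree $r$. Together with \eqref{eq.kill}, this gives
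\[
\RM_r=J+\RM_{r-1},\qquad\beta(fg)=0\quad(f\in J,\ g\in\RM_d).
\]
Define
\[
N=\{f\in\RM_d:\ \beta(fg)=0\text{ for all }g\in\RM_r\},
\]
which contains $J$. We claim that $x_if\in N$ whenever $f\in N\cap\RM_{d-1}$. Indeed, write $g\in\RM_r$ as $g_1+g_2$ with $g_1\in J$ and $g_2\in\RM_{r-1}$. Then $\beta(x_if\,g_1)=0$ because $x_if\in\RM_d$, and $\beta(f\,x_ig_2)=0$ because $f\in N$.

It follows that $J\cdot\RM_{d-r}\subset N$. By repeatedly lowering the degree, every class in $\RM_d/N$ has a representative in $\RM_{r-1}\subset\RM_{d-2}$. The formulas $T_i[f]=[x_if]$, for $f\in\RM_{d-1}$, therefore define commuting linear operators on $\RM_d/N$. They satisfy $f(T)[1]=[f]$ for every polynomial $f$ of degree at most $d$.

For good $h$, we have $\psi_h(h(T))[f]=f(T)[\psi_h(h)]=0$ for every class $[f]$. Since $\psi_h$ has distinct roots in $\FF_p$, the operator $h(T)$ is diagonalizable over $\FF_p$. The good forms span all linear forms, so the $T_i$ are simultaneously diagonalizable. Write $[1]=\sum_{x\in X}v_x$, where $X\subset\FF_p^\ell$, $v_x\ne0$ and $T_iv_x=x_iv_x$. As $\beta$ vanishes on $N$,
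\[
\beta(f)=\sum_{x\in X}\beta(v_x)f(x)\qquad(f\in\RM_d).
\]

It remains to bound $|X|$. For good $h$ we have $\psi_h(h(x))=0$ on $X$, so $h$ takes at most $r$ values there. Suppose $X$ contained $2r$ points. Every good $h$ would then take equal values on at least $r$ pairs of them, so the expected number of such pairs would be at least $r/2$. But this expectation equals $\binom{2r}2/p<r/4$. Hence $|X|<2r\le4p\rej(\beta)$.
\end{proof}

\section{Proof of Lemma \ref{lem.light}}\label{app.light}

\begin{proof}
We show that a light $f$ can be recovered from a few of its differences. Put $\partial_vf(x)=f(x+v)-f(x)$. Then $\partial_v^df\in\RM_{2d+1}=\RM_p$, and
\[
\dim\RM_p\le\binom{101p}{p}\le275^p .
\]
For each $x$, the pair $(v,\partial_v^df)$ determines the function $s\mapsto f(x+sv)$ on $\FF_p$ up to a polynomial of degree less than $d$. A nonzero polynomial of that degree has more than $p/2$ nonzero values. So at most one candidate has $p/4$ or fewer nonzero values. Guess that $f(x)$ is the value of this candidate at $s=0$, and guess zero if there is none. The guess is correct whenever $s\mapsto f(x+sv)$ has at most $p/4$ nonzero values.

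For fixed $x$ and uniform $v$, the expected number of nonzero values is at most $1+p/50\le p/40$. By Markov's inequality, the guess is correct with probability at least $0.9$. Take $p^2$ independent directions. By Hoeffding's inequality, the majority guess is wrong at $x$ with probability at most $\exp(-0.32p^2)$, which is less than $p^{-\ell}$ for large $p$. Some choice of directions therefore recovers $f$ at every point.

Thus a fixed rule recovers each light function from a list of $p^2$ pairs $(v,\partial_v^df)$. There are at most $p^{\,p^2(\ell+275^p)}$ such lists.
\end{proof}

\end{document}
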